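\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{notation}{Notation}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\jw}{j\omega}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\BM}{\mathcal{B}_M}
\newcommand{\BN}{\mathcal{B}_N}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gr}{Gr}

\begin{document}
\title{Monotone bounds and convergence rates for the true $L_2$ error of iterative tangential interpolation of stable systems}
\author{Claude}
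\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the tangential interpolation method of Jonas and Bamieh for reducing stable Multi-Input, Multi-Output (MIMO) systems. They proved that a proxy for the $L_2$ error is non-increasing, and left open whether the true error has a monotone upper bound. Keeping their interpolant and weights, we construct such a bound for arbitrary interpolation data. It is computed by a small semidefinite program and vanishes exactly when the system is recovered. For single-output systems, or when all output directions are interpolated, it gives geometric convergence for every choice of frequencies. With a new rule for choosing frequencies and directions, the squared error after $r\ge4p$ iterations on a system with $p$ outputs is at most $(256p/r)\sum_{i>r/16}\tau_i^2$, where the $\tau_i$ are the Hankel singular values of the system with a first-order frequency weight. In the worst case this is optimal up to absolute constants. An example shows that the $L_\infty$ error has no finite monotone bound valid for all choices of frequencies.
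\end{abstract}

\section{Introduction}
Interpolatory model reduction builds a small system from a few frequency samples of a large one. Its error is much less well understood than that of balanced truncation or Hankel-norm approximation, for which there are a priori bounds in terms of Hankel singular values~\cite{Glover}. For methods modeled on the AAA algorithm~\cite{AAA}, the obstacle is that the free weights minimize the error multiplied by the denominator of the interpolant. Where that denominator is small, the true error is not directly controlled.

Jonas and Bamieh~\cite{JB} introduced such a method for MIMO state-space systems. It interpolates tangentially on the imaginary axis and obtains its weights from the controllability Gramian. Under an invertibility assumption they proved that stability is preserved~\cite[Thm.~6]{JB}. They also proved that the weighted error is non-increasing and, under the same assumption, is zero at the minimal order of the input system~\cite[Thm.~7]{JB}. These theorems give no rate, and no estimate of the true error before that order is reached. Monotone upper bounds for the true $L_2$ and $L_\infty$ errors are listed in~\cite{JB} as future work.

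The construction has several relatives. For one output it is the Gramian-weighted projection of Gugercin~\cite{Gugercin}, and the equation-error approximation of Mullis and Roberts~\cite{MR} is a discrete-time precursor. Regalia and Mboup~\cite{RM} bounded the true error by a Hankel singular value at stationary points of the Steiglitz--McBride iteration, which repeatedly reweights the equation error. A posteriori bounds for projection methods typically use a stability constant of the full model~\cite{FAB,BCN} or a strictly dissipative realization~\cite{Panzer}, while the barycentric error formula of Pradovera~\cite{Pradovera} contains a factor that the samples do not determine. More recently, Ackermann et al.~\cite{ABGW} obtained monotone behavior from AAA by fitting the weights with nonlinear least squares, and Denisov and Yattselev~\cite{DY} proved convergence of AAA approximants on an interval for special scalar classes, including Nevanlinna--Pick functions. We know of no earlier monotone bound or convergence rate for the true error of the model in~\cite{JB}.

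Our starting point is that this model, although computed from one denominator, has a small error against \emph{every} denominator that fits the data well. We may therefore analyze it with a denominator that is never small. For stable input systems, this leads to the following contributions:
\begin{itemize}
\item An upper bound on the true $L_2$ error that is non-increasing for arbitrary data and needs no invertibility assumption (Theorem~\ref{thm:mono}). When the Gram matrix of the data is nonsingular, no bound that uses only the same information, and allows additional inputs, is smaller by more than a factor of two (Theorem~\ref{thm:sdp}).
\item Geometric convergence in the number of frequencies at which all output directions are interpolated (Theorem~\ref{thm:geo}). For one output, this covers all three selection strategies of~\cite{JB} without modification.
\item A new rule for selecting frequencies and directions, with an a priori bound in terms of Hankel singular values whose constants do not depend on the state dimension or the number of inputs (Theorem~\ref{thm:rate} and Corollary~\ref{cor:nested}).
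\item Matching worst-case lower bounds (Theorem~\ref{thm:lower}), and a negative answer to the $L_\infty$ question when the frequencies are arbitrary (Theorem~\ref{thm:Linf}).
\end{itemize}

Section~\ref{sec:form} fixes notation and summarizes the results. Section~\ref{sec:real} prepares the realizations and expansions that we need. Section~\ref{sec:weights} treats fixed interpolation data, and Section~\ref{sec:points} treats their selection. Section~\ref{sec:lower} contains the lower bounds. Two auxiliary lemmas are proved in the Appendix.

\section{Problem formulation and main results}\label{sec:form}
Matrices may be complex. A rational function is \emph{stable} if it is proper and its poles lie in the open left half-plane. We write
\[
\Gr(F):=\frac1{2\pi}\int_{-\infty}^{\infty}F(\jw)F(\jw)^*\,d\omega,\qquad \norm{F}_2^2:=\tr\Gr(F).
\]

\begin{notation}
Throughout, $G(s)=C(sI-A)^{-1}B+D$ is a stable $p\times q$ system, given by a minimal realization with $n$ states. Its Gramian $\Theta\succ0$ solves $A\Theta+\Theta A^*=-BB^*$.
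\end{notation}

\begin{notation}
\emph{Interpolation data} $\cD$ of order $r=\sum_k r_k$ consist of distinct real numbers $\omega_1,\dots,\omega_\ell$ and matrices $U_k\in\mathbb{C}^{p\times r_k}$ with orthonormal columns. Data $\cD'$ \emph{contain} $\cD$ if each $\omega_k$ occurs in $\cD'$ with a matrix whose range contains that of $U_k$. Let $\cA:=\diag(\jw_kI_{r_k})$, and let $\BM$, $\BN$, and $\cC$ have $k$th block rows $U_k^*$, $U_k^*G(\jw_k)$, and $U_k^*C(\jw_kI-A)^{-1}$, respectively.
\end{notation}

In~\cite{JB} the columns of $U_k$ are leading left singular vectors of $G(\jw_k)$. We allow any directions, which makes no difference when $p=1$. Define
\[
\cM(s):=\begin{bmatrix}I\\(sI-\cA)^{-1}\BM\end{bmatrix},\qquad
\cN(s):=\begin{bmatrix}D\\(sI-\cA)^{-1}\BN\end{bmatrix}.
\]
Given weights $\W\in\mathbb{C}^{p\times r}$, put $M:=[I\ \ \W]\cM$ and $N:=[I\ \ \W]\cN$. By~\cite[Thms.~2 and~4]{JB}, whose proofs apply to any directions, the interpolant $R:=M^{-1}N$ and the system $H:=\cN-\cM G$ are
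\begin{align}
R(s)&=D+\W(sI-A_r)^{-1}B_r,\qquad A_r:=\cA-\BM\W,\quad B_r:=\BN-\BM D=\cC B,\label{eq:R}\\
H(s)&=\begin{bmatrix}-C\\ \cC\end{bmatrix}(sI-A)^{-1}B.\label{eq:H}
\end{align}
Let $X:=\Gr(H)$ and $K:=\cC\Theta\cC^*$. The proxy error is $\gamma(\W):=\norm{M(R-G)}_2^2=\norm{[I\ \ \W]H}_2^2$. Its minimizers are the solutions of
\begin{equation}\label{eq:normal}
\W K=C\Theta\cC^*,
\end{equation}
and at least one exists~\cite[Thm.~5]{JB}. From now on, $\W$ is any solution of~\eqref{eq:normal}, $R$ is the corresponding \emph{reduced model}, and $\gamma^+:=\gamma(\W)$.

Our error bound is the value of a second problem, which plays no part in constructing $R$.

\begin{problem}\label{pr:beta}
Call a constant matrix $L$, with $p+r$ columns and any number of rows, \emph{admissible} if $\norm{L\cM(\jw)v}\ge\norm{v}$ for all $v\in\mathbb{C}^p$ and all real $\omega\notin\{\omega_k\}$. Find
\[
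\beta=\beta(\cD):=\inf\{\norm{LH}_2: L\text{ admissible}\}.
\]
\end{problem}

The matrix $[I\ \ 0]$ is admissible, so $\beta$ is finite. Theorem~\ref{thm:mono} states that along any sequence of growing data, indexed by the iteration $i$,
\[
\norm{G-R^{(i)}}_2\le2\beta^{(i)},\qquad \beta^{(i+1)}\le\beta^{(i)}\le\norm{G-D}_2 .
\]

To describe how fast $\beta$ can decrease, fix any frequency scale $a>0$. Let $\tau_1\ge\tau_2\ge\cdots$ be the Hankel singular values, padded with zeros, of
\begin{equation}\label{eq:Ga}
G_a(s):=\frac{s+a}{\sqrt{2a}}\,(G(s)-D).
\end{equation}
This weight identifies the continuous-time and discrete-time $L_2$ norms; Remark~\ref{rem:hsv} compares the $\tau_i$ with the Hankel singular values of $G$. For integers $d\ge0$ and $m\ge1$, Theorem~\ref{thm:rate} constructs data of order at most $d+pm$ for which
\begin{equation}\label{eq:rate}
\norm{G-R}_2^2\le4\beta^2\le\frac{16}{m}\Big(d\,\tau_{d+1}^2+\sum_{i>d}\tau_i^2\Big).
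\end{equation}
By monotonicity, these data can be merged into a single nested sequence.

\section{State space realizations}\label{sec:real}
We first realize the analogue of $H$ for the reduced model. We then describe $LH$ in a Laguerre basis.

\subsection{The system $H_r$}
The definition of $\cC$ gives the Sylvester equation
\begin{equation}\label{eq:syl}
\cA\cC-\cC A=\BM C .
\end{equation}
The Lyapunov equation in the next lemma appears, for invertible $K$, in the proof of~\cite[Thm.~6]{JB}.

\begin{lemma}\label{lem:Hr}
We have
\begin{equation}\label{eq:lyap}
A_rK+KA_r^*=-B_rB_r^* .
\end{equation}
The systems $R$ and $H_r:=\cN-\cM R$ are stable, and $U_k^*R(\jw_k)=U_k^*G(\jw_k)$ for all $k$. The matrix $S:=C\Theta C^*-\W K\W^*$ is positive semidefinite with trace $\gamma^+$, and
\begin{equation}\label{eq:gram}
\Gr(H_r)\preceq X-\diag(S,0).
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:normal} and~\eqref{eq:syl}, $A_rK=(\cA\cC-\BM C)\Theta\cC^*=\cC A\Theta\cC^*$. Adding the adjoint gives~\eqref{eq:lyap}. Hence, for all $T>0$,
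\[
\int_0^Te^{A_rt}B_rB_r^*e^{A_r^*t}\,dt=K-e^{A_rT}Ke^{A_r^*T}\preceq K .
\]
Thus $e^{A_rt}B_r$ is square integrable on $[0,\infty)$. Its transform $\theta_r(s):=(sI-A_r)^{-1}B_r$ is therefore stable, with $\Gr(\theta_r)\preceq K$, and $R=D+\W\theta_r$ is stable.

Next, $(sI-\cA)\theta_r=B_r-\BM\W\theta_r=\BN-\BM R$. The $k$th block row of this identity at $s=\jw_k$ is the interpolation property. The identity also shows that $H_r=\begin{bsmallmatrix}-\W\\I\end{bsmallmatrix}\theta_r$. By~\eqref{eq:H} and~\eqref{eq:normal},
\[
\Gr(H_r)\preceq\begin{bmatrix}\W K\W^*&-\W K\\-K\W^*&K\end{bmatrix}=X-\diag(S,0).
\]
Finally, \eqref{eq:normal} gives $S=(C-\W\cC)\Theta(C-\W\cC)^*$, which is positive semidefinite with trace $\gamma^+$.
\end{proof}

\subsection{Stable parts and Laguerre coefficients}
The variable $z=z(s):=(a+s)/(a-s)$ maps the open left half-plane onto the unit disk, with $z(\infty)=-1$. The Laguerre functions
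\[
\phi_t(s):=\frac{\sqrt{2a}}{s+a}\,z^{-t},\qquad t\ge0,
\]
are an orthonormal basis of $H_2$. Summing a geometric series gives
\begin{equation}\label{eq:lag}
G-D=\sum_{t\ge0}g_t\phi_t,\qquad G_a=\sum_{t\ge0}g_tz^{-t},\qquad g_t=\sqrt{2a}\,C(aI-A)^{-1}z(A)^tB .
\end{equation}
For a stable, strictly proper $E=\sum_te_t\phi_t$, let $\Gamma(E):=[e_{t+u+1}]_{t,u\ge0}$. The bilinear transform preserves Hankel singular values~\cite{Glover}, so the $\tau_i$ are the singular values of $\Gamma(G-D)$.

For a rational function $F$, let $[F]_+$ be the sum of its principal parts at the poles in the open left half-plane.

\begin{lemma}\label{lem:plus}
Let $F$ be rational with no poles in the open left half-plane, so that $F=\sum_{u\ge0}F_uz^u$ for $|z|<1$.
\begin{enumerate}
\item[(a)] $[F[E]_+]_+=[FE]_+$ for every rational $E$.
\item[(b)] $[FG]_+=\sum_{t\ge0}\big(\sum_{u\ge0}F_ug_{t+u}\big)\phi_t$.
\item[(c)] If $\norm{F(\jw)}\le1$ for all $\omega$, and $E$ is stable and strictly proper, then $\norm{[FE]_+}_2\le\norm{E}_2$.
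\item[(d)] $LH=-[L\cM G]_+$ for every constant $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $F(E-[E]_+)$ has no poles in the open left half-plane. Since $z\phi_t=\phi_{t-1}$ for $t\ge1$ and $[z\phi_0]_+=0$, part (b) holds for polynomials in $z$. The Taylor series of $F$ converges uniformly near the poles of $G$, so the principal parts converge by Cauchy's formula, and (b) follows. In (c), the stable and anti-stable parts of $FE$ are orthogonal in $L_2$. In (d), $LH=L\cN-L\cM G$ is stable and strictly proper, while $[L\cN]_+=0$.
\end{proof}

\section{Error bounds for the optimal weights}\label{sec:weights}
In this section the data are arbitrary. The following inequality underlies all of our upper bounds.

\begin{theorem}\label{thm:all}
For every constant matrix $L$ with $p+r$ columns,
\[
\norm{L\cM\,(G-R)}_2\le2\norm{LH}_2 .
\]
\end{theorem}
\begin{proof}
We have $\cM(G-R)=H_r-H$, and~\eqref{eq:gram} gives $\norm{LH_r}_2^2\le\tr(LXL^*)=\norm{LH}_2^2$.
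\end{proof}

For example, let $R'$ be the interpolant with any other weights $\W'$, and let $M'$ be its denominator. Taking $L=[I\ \ \W']$ gives $\norm{M'(G-R)}_2\le2\norm{M'(G-R')}_2$.

\subsection{Performance across iterations}
We can now prove the counterpart of~\cite[Thm.~7]{JB} for the true error.

\begin{theorem}\label{thm:mono}
Let $G$ be stable, let $\cD$ be any data, and let $R$ be a reduced model.
\begin{enumerate}
\item[(a)] $\norm{G-R}_2\le2\beta(\cD)$.
\item[(b)] If $\cD'$ contains $\cD$, then $\beta(\cD')\le\beta(\cD)$. For empty data, $\beta=\norm{G-D}_2$.
\item[(c)] $\gamma^+\le\beta^2$. If $M^{-1}$ is bounded on the imaginary axis, then $\beta^2\le\norm{M^{-1}}_\infty^2\gamma^+$.
\item[(d)] $\beta=0$ if and only if $R=G$. This occurs when $K$ is invertible and $r=n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If $L$ is admissible, then $\norm{G-R}_2\le\norm{L\cM(G-R)}_2$. Apply Theorem~\ref{thm:all}.

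(b) There is a constant $J$ with $\cM=J\cM'$ and $\cN=J\cN'$. If $L$ is admissible for $\cD$, then $LJ$ is admissible for $\cD'$ and $LJH'=LH$. For empty data, $H=D-G$ and admissibility means $L^*L\succeq I$.

(c) Let $L_0$ consist of the first $p$ columns of an admissible $L$. Letting $\omega\to\infty$ gives $L_0^*L_0\succeq I$. By~\eqref{eq:gram}, $X\succeq\diag(S,0)$, so $\norm{LH}_2^2\ge\tr(L_0SL_0^*)\ge\gamma^+$. For the upper bound, $\norm{M^{-1}}_\infty[I\ \ \W]$ is admissible.

(d) If $\beta=0$, then $R=G$ by (a). If $R=G$, then $\gamma^+=0$. The same holds if $K$ is invertible and $r=n$, since then $\W=C\cC^{-1}$. It remains to show that $\gamma^+=0$ implies $\beta=0$.

As $\Theta\succ0$, $\gamma^+=0$ means that the rows of $C$ lie in the row space of $\cC$. Delete directions until $\cC$ has full row rank and the same row space. By (b), it suffices to treat these smaller data. For them $C=\W\cC$, so~\eqref{eq:syl} reads $A_r\cC=\cC A$, and every eigenvalue of $A_r$ is an eigenvalue of $A$. Thus $M^{-1}=I-\W(sI-A_r)^{-1}\BM$ is stable, and (c) gives $\beta=0$.
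\end{proof}

The proof of (c) shows how the proxy is related to the bound: $\sqrt{\gamma^+}$ is the value of Problem~\ref{pr:beta} when admissibility is imposed only at $\omega=\infty$.

\subsection{Computation and optimality of the bound}
Let $P_0:=[I_p\ \ 0]$, $P_1:=[0\ \ I_r]$, and $A_1:=[\BM\ \ \cA]$. For Hermitian $Z$ of size $p+r$, define
\[
\cL(Z):=A_1ZP_1^*+P_1ZA_1^* .
\]
Then $\cL(I)=\cA+\cA^*=0$. Also, \eqref{eq:H} and~\eqref{eq:syl} give $\cL(X)=\cC(A\Theta+\Theta A^*)\cC^*=-B_rB_r^*$.

For given data, the method uses $G$ only through $D$, $\BN$, and $X$. The next theorem computes $\beta$ from this information and shows that little more can be deduced from it.

\begin{theorem}\label{thm:sdp}
We have
\begin{equation}\label{eq:sdp}
\beta^2=\max\{\tr(P_0ZP_0^*):\ 0\preceq Z\preceq X,\ \cL(Z)=0\}.
\end{equation}
If $X\succ0$ and $0<\epsilon<1$, there is a stable $p\times(q+2p)$ system $\widetilde G$ with the same matrices $D$, $\BN$, and $X$ as the zero-padded system $[G\ \ 0]$, whose reduced model $[R\ \ 0]$ satisfies $\norm{\widetilde G-[R\ \ 0]}_2^2\ge(1-\epsilon)\beta^2$.
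\end{theorem}
\begin{proof}
The program~\eqref{eq:sdp} is the dual of minimizing $\tr(YX)$ over Hermitian $Y$ and $\Pi$ subject to
\[
Y\succeq0,\qquad Y\succeq P_0^*P_0+P_1^*\Pi A_1+A_1^*\Pi P_1 .
\]
This problem is bounded below and strictly feasible, with $Y=2I$ and $\Pi=0$. By semidefinite duality~\cite{VB}, the two programs have the same value $v$, and the maximum is attained.

Since $A_1\cM(s)=sP_1\cM(s)$, the terms in $\Pi$ cancel on the imaginary axis, as in the Kalman--Yakubovich--Popov lemma. Every feasible $Y$ thus satisfies $\cM(\jw)^*Y\cM(\jw)\succeq I$. Hence $Y^{1/2}$ is admissible, and $\beta^2\le v$.

Conversely, let $Z$ be optimal and $\delta>0$. Lemma~\ref{lem:realize}, applied to $Z+\delta I$ with $F$ empty, gives a stable, strictly proper $E$ with $\Gr(\cM E)=Z+\delta I$. For admissible $L$,
\[
v\le\norm{E}_2^2\le\norm{L\cM E}_2^2\le\norm{LH}_2^2+\delta\norm{L}_F^2 .
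\]
Letting $\delta\to0$ and then taking the infimum over $L$ proves~\eqref{eq:sdp}.

Now let $X\succ0$ and $Z_\epsilon:=(1-\epsilon)Z+\frac\epsilon2\lambda_{\min}(X)I$. Both $Z_\epsilon$ and $X-Z_\epsilon$ are positive definite, with $\cL(Z_\epsilon)=0$ and $\cL(X-Z_\epsilon)=-B_rB_r^*$. Lemma~\ref{lem:realize} gives a system $E_1$ from $X-Z_\epsilon$ with $F=B_r$, and a system $E_2$ from $Z_\epsilon$ with $F$ empty. Put $\widetilde G:=[D\ \ 0]+[E_1\ \ E_2]$. Gram matrices add when inputs are concatenated, so $\widetilde G$ has the required matrices. Its reduced model is zero in the columns of $E_2$. The squared error is therefore at least $\norm{E_2}_2^2=\tr(P_0Z_\epsilon P_0^*)\ge(1-\epsilon)\beta^2$.
\end{proof}

\section{Interpolation points selection}\label{sec:points}
By Theorem~\ref{thm:mono} and Lemma~\ref{lem:plus}(d), an error bound follows from any function $F=L\cM$ that is bounded below on the imaginary axis and makes $[FG]_+$ small. We first construct one for given frequencies, and then choose the function and the data together.

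\subsection{Arbitrary frequencies}
Our first construction is a Blaschke product of the kind used in classical rational interpolation~\cite{Walsh}.

\begin{theorem}\label{thm:geo}
Choose $0<\rho<1$ with $|z(\lambda)|<\rho$ for all poles $\lambda$ of $G$, and let $\kappa^2:=\sum_t\rho^{-2t}\norm{g_t}_F^2$ be the mean of $\norm{G_a}_F^2$ on the circle $|z|=\rho$. If $r_k=p$ at $\ell_0$ of the frequencies, then
\[
\norm{G-R}_2\le2\beta\le2\kappa\Big(\frac{2\rho}{1+\rho^2}\Big)^{\ell_0}.
\]
For $p=1$, this holds with $\ell_0=r$ for all data.
\end{theorem}
\begin{proof}
Put $z_k:=z(\jw_k)$ and
\[
f:=\prod_{k:\,r_k=p}\frac{2}{1+\rho^2}\,\frac{z-\rho^2z_k}{z-z_k}.
\]
As a function of $s$, $f$ is proper, and its only poles are simple ones at points $\jw_k$ where $U_kU_k^*=I$. Partial fractions give $fI=L\cM$ for some $L$. On $|z|=1$ we have $|z-z_k|\le2$, so
\[
|z-\rho^2z_k|^2=(1-\rho^2)^2+\rho^2|z-z_k|^2\ge\tfrac14(1+\rho^2)^2|z-z_k|^2 .
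\]
Thus $L$ is admissible. On $|z|=\rho$ we have $|z-\rho^2z_k|=\rho|z-z_k|$, so $|f|$ equals $\vartheta:=(2\rho/(1+\rho^2))^{\ell_0}$ there. By Lemma~\ref{lem:plus}(b), the Laguerre coefficient $e_t$ of $[fG]_+$ is the coefficient of $z^{-t}$ in the Laurent series of $fG_a$ on that circle. Parseval's identity gives
$\beta^2\le\sum_{t\ge0}\norm{e_t}_F^2\le\sum_{t\ge0}\rho^{-2t}\norm{e_t}_F^2\le\vartheta^2\kappa^2$.
\end{proof}

Some condition on the directions is needed for $p>1$, since the data could otherwise ignore one channel of a diagonal system entirely.

\subsection{All-pass selection}
The rate in Theorem~\ref{thm:geo} is slow for lightly damped systems. To remove the dependence on damping, we adapt the data to $G$. Call a $p\times p$ proper rational function \emph{anti-stable all-pass} if it has no poles in the closed left half-plane and is unitary on the imaginary axis. By the maximum principle, it is contractive in the left half-plane.

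We interpolate on a level set of such a function and average over the level. These level sets go back to Clark~\cite{Clark}, and averaging over them to Aleksandrov; see~\cite{CMR}.

\begin{lemma}\label{lem:clark}
Let $\Psi_0$ be anti-stable all-pass of McMillan degree at most $d$, let $m\ge1$, and put $\Psi:=z^m\Psi_0$. For $|\alpha|=1$, define
\[
F_\alpha:=2\alpha\Psi(I-\alpha\Psi)^{-1},\qquad h(\alpha):=\norm{[F_\alpha G]_+}_2^2 .
\]
Call $\alpha$ \emph{regular} if $I-\alpha\Psi(\infty)$ is invertible. For such $\alpha$, let $\cD_\alpha$ consist of the frequencies at which $I-\alpha\Psi(\jw)$ is singular, with orthonormal bases of the kernels as directions. Then $\cD_\alpha$ has order at most $d+pm$, and $\beta(\cD_\alpha)^2\le h(\alpha)$. The mean $\bar h$ of $h$ over the unit circle satisfies
\[
\bar h\le\frac4m\,\norm{\Gamma([\Psi_0G]_+)}_F^2 ,
\]
and $h(\alpha)\le\bar h$ for some regular $\alpha$.
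\end{lemma}
\begin{proof}
The rational function $\det(I-\alpha\Psi)$ has degree at most $d+pm$, equals $1$ at $s=-a$, and vanishes at $\jw_k$ to order at least $r_k$. This bounds the order.

In the open left half-plane, $\norm{\Psi}\le|z|<1$, so $F_\alpha$ is analytic there and $\norm{F_\alpha}\le2/(1-|z|)$. We also have
\begin{equation}\label{eq:Finv}
F_\alpha^{-1}=\tfrac12(\bar\alpha\Psi^{-1}-I),\qquad \Psi^{-1}(s)=\Psi(-\bar s)^* .
\end{equation}
In the open right half-plane $\norm{\Psi^{-1}}<1$, so $F_\alpha$ is analytic there too. For regular $\alpha$ it is proper. Its poles therefore lie among the $\jw_k$, and the growth bound $2/(1-|z|)$ shows that they are simple.

Since $F_\alpha(I-\alpha\Psi)$ is analytic at $\jw_k$, the residue $Q_k$ satisfies $Q_k(I-\alpha\Psi(\jw_k))=0$. The second factor is normal, so its range is the orthogonal complement of its kernel. Hence $Q_k=Q_kU_kU_k^*$, and $F_\alpha=L\cM$ with $L=[F_\alpha(\infty)\ \ Q_1U_1\ \cdots\ Q_\ell U_\ell]$. By~\eqref{eq:Finv}, $\norm{F_\alpha^{-1}}\le1$ on the imaginary axis. Thus $L$ is admissible, and Lemma~\ref{lem:plus}(d) gives $\beta(\cD_\alpha)^2\le h(\alpha)$.

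The series $F_\alpha=2\sum_{i\ge1}\alpha^i\Psi^i$ converges geometrically near the poles of $G$, uniformly in $\alpha$. Therefore $h$ is continuous, and orthogonality of the powers of $\alpha$ gives
\[
\bar h=4\sum_{i\ge1}\norm{[\Psi^iG]_+}_2^2 .
\]
Write $E:=[\Psi_0G]_+=\sum_te_t\phi_t$ and $\nu_t:=\norm{[z^tE]_+}_2^2=\sum_{u\ge t}\norm{e_u}_F^2$. Since $\Psi^i=\Psi_0^{i-1}z^{im}\Psi_0$, Lemma~\ref{lem:plus}(a) and (c) give $\norm{[\Psi^iG]_+}_2^2\le\nu_{im}$. The $\nu_t$ are non-increasing, so
\[
\sum_{i\ge1}\nu_{im}\le\frac1m\sum_{t\ge1}\nu_t=\frac1m\norm{\Gamma(E)}_F^2 .
\]
Finally, either $h$ is constant or $h<\bar h$ on an arc. At most $p$ values of $\alpha$ fail to be regular.
\end{proof}

To choose $\Psi_0$, we use the Adamjan--Arov--Krein theorem in the matrix form of Glover~\cite{Glover}: for every $d\ge0$, some stable $\widehat G$ of McMillan degree at most $d$ is within $\tau_{d+1}$ of $G_a$ in the Hankel norm. Take a minimal realization of $\widehat G$ whose observability Gramian is the identity, so that $\widehat A+\widehat A^*+\widehat C^*\widehat C=0$. Set
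\begin{equation}\label{eq:Psi0}
\Psi_0(s):=I+\widehat C(sI+\widehat A^*)^{-1}\widehat C^* ,
\end{equation}
with $\Psi_0=I$ if $\widehat G$ is constant.

\begin{theorem}\label{thm:rate}
Let $G$ be stable, and let $d\ge0$ and $m\ge1$ be integers. Take $\Psi_0$ from~\eqref{eq:Psi0} and a regular $\alpha$ with $h(\alpha)\le\bar h$. Then $\cD_\alpha$ has order at most $d+pm$, and the bound~\eqref{eq:rate} holds for all data containing $\cD_\alpha$.
\end{theorem}
\begin{proof}
The identity $sI+\widehat A^*+\widehat C^*\widehat C=sI-\widehat A$ gives
\begin{equation}\label{eq:cancel}
\Psi_0(s)\,\widehat C(sI-\widehat A)^{-1}=\widehat C(sI+\widehat A^*)^{-1}.
\end{equation}
Since $\Psi_0(-\bar s)^*=I-\widehat C(sI-\widehat A)^{-1}\widehat C^*$, it follows that $\Psi_0(s)\Psi_0(-\bar s)^*=I$. So $\Psi_0$ is anti-stable all-pass, and Lemma~\ref{lem:clark} applies.

Write $\Psi_0=\sum_{u\ge0}\psi_uz^u$, and let $\mathcal T:=[\psi_{u-t}]_{t,u\ge0}$, with $\psi_u=0$ for $u<0$. This block Toeplitz operator is a contraction. With $\Gamma:=\Gamma(G-D)$, Lemma~\ref{lem:plus}(b) gives $\Gamma([\Psi_0G]_+)=\mathcal T\Gamma$.

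Write also $\widehat G=\sum_{t\ge0}\hat g_tz^{-t}$ and $\widehat\Gamma:=[\hat g_{t+u+1}]$, so that $\norm{\Gamma-\widehat\Gamma}\le\tau_{d+1}$. By~\eqref{eq:cancel}, $\Psi_0\widehat G$ is analytic on $|z|\le1$. Its negative Fourier coefficients vanish, which means $\mathcal T\widehat\Gamma=0$. The $i$th singular value of $\mathcal T\Gamma=\mathcal T(\Gamma-\widehat\Gamma)$ is therefore at most $\min(\tau_i,\tau_{d+1})$, and
\[
\norm{\mathcal T\Gamma}_F^2\le d\,\tau_{d+1}^2+\sum_{i>d}\tau_i^2 .
\]
Now apply Lemma~\ref{lem:clark} and Theorem~\ref{thm:mono}(a) and (b).
\end{proof}

\begin{remark}[Unweighted singular values]\label{rem:hsv}
Up to feedthrough, $G_a$ has the realization $(A,(aI+A)B/\sqrt{2a},C)$, with controllability Gramian $(a^2\Theta+A\Theta A^*-aBB^*)/(2a)$. If $a\ge\norm{\Theta^{-1/2}A\Theta^{1/2}}$, this Gramian is at most $a\Theta$. Then $\tau_i^2\le a\sigma_i^2$, where the $\sigma_i$ are the Hankel singular values of $G$.
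\end{remark}

\subsection{The algorithm}
Algorithm~\ref{alg} applies Theorem~\ref{thm:rate} with doubling parameters and never discards data. An \emph{iteration} is one pass through its inner loop, and adds at most one state.

\begin{algorithm}[ht]
\caption{Tangential interpolation with all-pass selection}\label{alg}
\begin{algorithmic}[1]
\Require Stable $G$, $a>0$
\State $\cD\gets\emptyset$
\For{$m=1,2,4,\dots$, until $2\beta(\cD)$ is small enough}
\State Form $\Psi_0$ from~\eqref{eq:Psi0} with $d=pm$, and set $\Psi\gets z^m\Psi_0$
\State Choose a regular $\alpha$ with $h(\alpha)\le\bar h$
\For{each frequency and direction in $\cD_\alpha$}
\State Enlarge $\cD$ to contain it
\State Solve~\eqref{eq:normal} and form $R$ from~\eqref{eq:R}
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:nested}
After $r\ge4p$ iterations of Algorithm~\ref{alg}, the model $R^{(r)}$ is stable, has at most $r$ states, and satisfies
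\[
\norm{G-R^{(r)}}_2^2\le\frac{256\,p}{r}\sum_{i>r/16}\tau_i^2 .
\]
\end{corollary}
\begin{proof}
Let $m$ be the power of two with $4pm\le r<8pm$, and let $d=pm$. The stages up to and including $m$ take at most $2p(1+2+4+\dots+m)<4pm$ iterations, so~\eqref{eq:rate} holds for this $d$ and $m$. Since $d\,\tau_{d+1}^2\le2\sum_{d/2<i\le d}\tau_i^2$, its right side is at most $(32/m)\sum_{i>d/2}\tau_i^2$. Finally, $m>r/(8p)$ and $d>r/8$.
\end{proof}

For instance, $\tau_i\le c\,i^{-\nu}$ with $\nu>1/2$ gives an error of $O(c\sqrt p\,r^{-\nu})$, with a constant depending only on $\nu$. If $G$ is real, one may add the conjugate data $(-\omega_k,\overline U_k)$ required by the real-valued realization of~\cite{JB}. This at most doubles the order and, by monotonicity, preserves the bounds. Points selected by the strategies of~\cite{JB} can be inserted for the same reason.

\section{Lower bounds and examples}\label{sec:lower}
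In this section $a=1$ and $D=0$. We use a standard Hankel rank argument; see~\cite{BCQ} for related lower bounds. Suppose that $p=q$ and that the block matrix $[g_{t+u}]_{t,u=0}^T$ is unitary. By~\eqref{eq:lag}, the corresponding matrix of any stable, strictly proper $R'$ with at most $r$ states has rank at most $r$. The difference of the two matrices has squared Frobenius norm at least $p(T+1)-r$, and each block row contributes at most $\norm{G-R'}_2^2$. Hence
\begin{equation}\label{eq:rank}
\norm{G-R'}_2^2\ge p-\frac{r}{T+1}.
\end{equation}

Part (a) below shows that no method improves on Corollary~\ref{cor:nested} by more than constants in the worst case. Part (b) shows that, for the weights~\eqref{eq:normal}, the sum over the tail is needed even when each of its terms is negligible, however the frequencies are selected.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
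\item[(a)] For all $r\ge p$, there is a stable $p\times p$ system such that every stable $R'$ with at most $r$ states satisfies $\norm{G-R'}_2^2\ge\frac{p}{4r}\sum_i\tau_i^2>0$.
\item[(b)] For all $r\ge1$ and $0<\delta\le1$, there is a real, stable system with one output and several inputs such that $\tau_2\le\delta$ and $\sum_i\tau_i^2\le97r$, while $\norm{G-R}_2^2\ge1/8$ for all data of order at most $r$. This system is within $L_2$ distance $\delta$ of a stable second-order system.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $G=\phi_TI_p$ with $T+1=\lceil2r/p\rceil$. Then $\sum_i\tau_i^2=pT\le2r$. The error is infinite unless $R'$ is strictly proper, in which case its square is at least $p/2$ by~\eqref{eq:rank}.

(b) Take $\mu_1,\dots,\mu_T$ from Lemma~\ref{lem:exp} with $T_0\ge96r/\delta^2$, and put $\mu_{T+1}:=0$. Let
\[
G:=[\phi_0\ \ \phi_1\ \ c_1\phi_1\ \ c_2\phi_2\ \cdots\ c_T\phi_T],\qquad c_t:=\sqrt{96r(\mu_t-\mu_{t+1})}.
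\]
The entries after the first two have total squared norm $96r\mu_1\le\delta^2$, which proves the last assertion. The functions $[z^tG]_+$, $t\ge0$, are mutually orthogonal, with squared norms
\[
\nu_0=2+96r\mu_1\le3,\qquad\nu_1=1+96r\mu_1,\qquad\nu_t=96r\mu_t\quad(2\le t\le T),
\]
and zero for $t>T$. Those with $t\ge1$ give the rows of $\Gamma(G)$, so $\tau_i^2=\nu_i$. Thus $\tau_2\le\delta$ and $\sum_i\tau_i^2=1+96r$.

For empty data the error is $\norm{G}_2>1$, so consider nonempty data of order at most $r$. Since $p=1$ and $n=T+1>r$, the matrix $K$ is invertible~\cite[Lem.~4]{JB}. By~\eqref{eq:lyap}, the eigenvalues of $A_r$ then have nonpositive real part, so we may set $y:=\W(I-A_r)^{-1}$. Using~\eqref{eq:lyap} again,
\[
yKy^*\le\Re\big(y(I-A_r)Ky^*\big)=\Re(\W Ky^*).
\]
The Cauchy--Schwarz inequality and $S\succeq0$ give $yKy^*\le\W K\W^*\le\norm{G}_2^2\le3$.

Let $f:=-y(sI-\cA)^{-1}\BM=\sum_tf_tz^t$. By Lemma~\ref{lem:plus}(d),
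\[
E(s):=y\,\cC(sI-A)^{-1}B=[fG]_+ .
\]
As a function of $z$, $f$ is finite at infinity and has at most $r$ poles, all simple and on the unit circle. Lemma~\ref{lem:exp} therefore applies to $(f_t)_{t\ge1}$, and
\[
3\ge yKy^*=\norm{E}_2^2=\sum_t\nu_t|f_t|^2\ge96r\sum_{t=1}^T\mu_t|f_t|^2\ge48|f_1|^2 .
\]
Hence $|f_1|\le1/4$.

Let $v:=(1,1,0,\dots,0)^{\mathsf T}$. Then $Ev=f_0(\phi_0+\phi_1)+f_1\phi_0$. Since $s\phi_t(s)\to(-1)^t\sqrt2$ as $s\to\infty$,
\[
R(1)v=y\,\cC Bv=\lim_{s\to\infty}sE(s)v=\sqrt2f_1,\qquad\text{whereas}\qquad G(1)v=1/\sqrt2 .
\]
Every scalar $F\in H_2$ satisfies $|F(1)|\le\norm{F}_2/\sqrt2$, and $\norm{v}=\sqrt2$. Thus $\norm{G-R}_2\ge|(G-R)(1)v|\ge\sqrt2/4$.
\end{proof}

Our last example shows that $\beta$ cannot be replaced by a constant multiple of $\sqrt{\gamma^+}$, and that Theorem~\ref{thm:mono} has no $L_\infty$ analogue. It uses the complex-valued form of the method, in which a frequency is added without its negative.

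\begin{theorem}\label{thm:Linf}
Let $G=\phi_0+\phi_2=2\sqrt2\,(s^2+1)/(s+1)^3$, and let $R_\omega$ be the reduced model for the single frequency $\omega$.
\begin{enumerate}
\item[(a)] $\gamma^+\to0$ as $\omega\to\infty$, although $\norm{G-R_\omega}_2^2\ge1/2$ for all $\omega$.
\item[(b)] $\norm{G-R_\omega}_\infty\to\infty$ as $\omega\to1$ with $\omega\ne1$. Hence no upper bound on the $L_\infty$ error is both finite for empty data and non-increasing under every addition of data.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $U_1=1$. As $\omega\to\infty$ we have $\jw\,\cC\to C$, so $\gamma^+\le(C-\jw\,\cC)\Theta(C-\jw\,\cC)^*\to0$. The lower bound in (a) is~\eqref{eq:rank} with $T=r=1$.

For (b), let $\eta(\omega):=\cC\Theta C^*$. Then $\W=\bar\eta/K$ and $R_\omega(s)=\W G(\jw)/(s-\jw+\W)$. Equation~\eqref{eq:lyap} reads $2\Re\eta=|G(\jw)|^2$. For $\omega\ne\pm1$, it follows that
\[
\norm{R_\omega}_\infty=\frac{|\W|\,|G(\jw)|}{\Re\W}=\frac{2|\eta(\omega)|}{|G(\jw)|}.
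\]
With $f:=1/(\jw-s)=\sum_tf_tz^t$, Lemma~\ref{lem:plus} gives $\eta=\langle[fG]_+,G\rangle=2f_0+f_2$. At $\omega=1$ we have $f=(1+z)/((1+j)(1+jz))$, so $f_0=(1-j)/2$, $f_2=-1$, and $\eta(1)=-j$. Since $\eta$ is continuous and $G(j)=0$, the claim follows.
\end{proof}

\section{Discussion and conclusion}
For stable systems, the weights of Jonas and Bamieh control the true $L_2$ error through a non-increasing quantity, computed from matrices that their algorithm already forms. This gives a rigorous stopping test for any selection strategy, and geometric convergence of the original strategies for one output. With all-pass selection, the same weights attain a rate that is optimal up to constants in the worst case.

All-pass selection uses Hankel-norm approximants, so we do not claim that it is cheaper than balanced truncation, and we have not tested it numerically. We have not proved a Hankel singular value rate for the three original strategies. It also remains open whether a particular selection rule can give an $L_\infty$ bound comparable to that of balanced truncation, which Theorem~\ref{thm:Linf} does not exclude.

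\appendices
\section{}
\begin{lemma}\label{lem:realize}
Fix interpolation data. Let $Z\succ0$ satisfy $\cL(Z)=-FF^*$, where $F\in\mathbb{C}^{r\times q'}$ and $q'\ge0$. Then there is a stable, strictly proper $p\times(q'+p)$ system for which $\BN=[F\ \ 0]$ and $X=Z$.
\end{lemma}
\begin{proof}
Define
\[
A_0:=-[\tfrac12I\ \ P_0ZA_1^*]\,Z^{-1},\qquad
A':=\begin{bmatrix}A_0\\A_1\end{bmatrix},\qquad
B':=\begin{bmatrix}0&I\\F&0\end{bmatrix},\qquad C':=-P_0 .
\]
Block multiplication gives $A'Z+ZA'^*=-\diag(I,FF^*)=-B'B'^*$.

Suppose that $w^*A'=\lambda w^*$ with $\Re\lambda\ge0$, and partition $w=(w_0,w_1)$. The Lyapunov equation forces $w^*B'=0$, so $w_0=0$. Then $w_1^*\cA=\lambda w_1^*$ and $w_1^*\BM=0$. The frequencies are distinct, so $w_1$ is supported on one block $k$, and it vanishes because $U_k$ has full column rank. Thus $A'$ is Hurwitz, and $Z$ is the controllability Gramian.

Finally, $\cA P_1-P_1A'=\BM C'$. The solution of~\eqref{eq:syl} is unique because $\cA$ and $A'$ have disjoint spectra, so this system has $\cC=P_1$. Therefore $\BN=P_1B'=[F\ \ 0]$. Formula~\eqref{eq:H}, which does not require minimality, gives $H=(sI-A')^{-1}B'$, so $X=Z$.
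\end{proof}

\begin{lemma}\label{lem:exp}
For all integers $r,T_0\ge1$, there are $T\ge T_0$ and $1/T_0\ge\mu_1\ge\dots\ge\mu_T>0$ with $\sum_t\mu_t=1$ such that
\[
\sum_{t=1}^T\mu_t|f_t|^2\ge\frac{|f_1|^2}{2r}
\]
for every sequence $f_t=\sum_{k=1}^rb_k\zeta_k^t$ with $b_k\in\mathbb{C}$ and $|\zeta_k|=1$.
\end{lemma}
\begin{proof}
Let $\Omega$ be the compact set of tuples $(\zeta_1,\dots,\zeta_r,f_1,\dots,f_r)$ with $|\zeta_k|=1$ and $\max_{t\le r}|f_t|=1$. Extend $(f_t)$ by the linear recurrence with characteristic polynomial $\prod_k(x-\zeta_k)$, allowing repeated roots. Each $f_t$ is continuous on $\Omega$, and every nonzero sequence in the statement is a multiple of one obtained in this way.

Fix a point of $\Omega$. Then $f_t=\sum_\zeta P_\zeta(t)\zeta^t$, where the sum is over the distinct roots and the $P_\zeta$ are polynomials. Let $e$ be their largest degree, and let $b_\zeta$ be the coefficient of $t^e$ in $P_\zeta$. Summation by parts shows that the cross terms are of lower order, so
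\[
\frac1i\sum_{t=1}^i|f_t|^2=(1+o(1))\,\frac{i^{2e}}{2e+1}\sum_\zeta|b_\zeta|^2\qquad(i\to\infty).
\]
If $e\ge1$, this tends to infinity. If $e=0$, then $\sum_\zeta|b_\zeta|\ge1$, and the limit is at least $1/r$.

The continuous functions $\chi_i:=\min\{1/r,\ i^{-1}\sum_{t\le i}|f_t|^2\}$ are thus uniformly bounded and converge pointwise to $1/r$. By dominated convergence, they converge weakly in $C(\Omega)$. Mazur's lemma, which says that a weak limit lies in the norm-closed convex hull of every tail of the sequence, gives a finite convex combination with $\sum_{i\ge T_0}\pi_i\chi_i\ge1/(2r)$ on $\Omega$. Put $\pi_i:=0$ for $i<T_0$, let $T$ be the largest index with $\pi_T>0$, and set $\mu_t:=\sum_{i\ge t}\pi_i/i$. These numbers have the stated properties, since $\sum_t\mu_t|f_t|^2\ge\sum_i\pi_i\chi_i$ and $|f_1|\le1$ on $\Omega$.
\end{proof}

\end{document}
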